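# Steered Bregman Projections for the Inconsistent Polyhedral Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a sequential method that applies underrelaxed Bregman projections, in proximal form and with vanishing parameters, to finitely many polyhedra which need not intersect. Suppose that the generating function is a Legendre ridge sum, a class that includes all separable Legendre functions and hence the entropies of Shannon and Burg. We prove that, under a balanced schedule of indices and parameters, every generated sequence converges to a least-squares solution in the closure of the zone. Boundedness, uniqueness, strong convexity and square-summability are not assumed, and the balance condition is necessary. For general Bregman functions, bounded sequences still converge. However, for every steering sequence there is a smooth Bregman function on $R^3$ for which the cyclic method, applied to three lines, can escape to infinity. The estimate behind the convergence theorem also shows that entropy projections onto finitely many hyperplanes meeting the positive orthant stay bounded.

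## 1 Introduction

A *convex feasibility problem* asks for a common point of nonempty closed convex sets $Q_0,\dots,Q_{m-1}\subseteq R^n$. When the sets come from measurements there is often no such point, and the problem is called *inconsistent*. Sequential projection methods treat one set at a time:

$$x^{k+1}=x^k+\lambda_k\big(P_{i(k)}(x^k)-x^k\big),\tag{1}$$

where $P_i$ is the orthogonal projection onto $Q_i$. With cyclic control and $\lambda_k=1$, the most one can expect on an inconsistent problem is a limit cycle, see Gubin, Polyak and Raik [12]. For hyperplanes the cycles approach a least-squares solution as a constant relaxation parameter tends to zero, see Censor, Eggermont and Gordon [8]. For general convex sets they need not converge, see Cominetti, Roshchina and Williamson [10].

Censor, De Pierro and Zaknoon [7] asked whether a sequential method based on *Bregman projections* $P^f_Q$ can converge in the inconsistent case, and under which conditions. They studied

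$$x^{k+1}=x^k+\sigma_k\nabla^2f(x^k)\big(P^f_{Q_{i(k)}}(x^k)-x^k\big)\tag{2}$$

with vanishing *steering parameters* $\sigma_k$. Their results assume that the iterates are bounded and remain in the zone $S$ of $f$. Their basic theorem also needs a unique minimizer to obtain convergence of the iterates. They verified boundedness for orthogonal projections onto hyperplanes, using the theorem of Aharoni, Duchet and Wajnryb [1] and Meshulam [15], and left its entropy analogue open.

We answer their question for polyhedra. The iteration has to be changed, because in the entropy case (2) has no bounded orbit in the zone even for two parallel lines (Example 19). We use the step

$$x^{k+1}=\operatorname*{argmin}_x\Big\{D_f(x,x^k)+\frac{\sigma_k}{2}\operatorname{dist}(x,Q_{i(k)})^2\Big\},\tag{3}$$

where $D_f$ is the Bregman distance and dist is Euclidean. This is an underrelaxed Bregman projection which never leaves the zone, and it reduces to (1) in the orthogonal case. In place of the sum of Bregman distances used in [7], it minimizes over $\operatorname{cl}S$ the proximity function

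$$g(x):=\sum_{i=0}^{m-1}w_ig_i(x),\qquad g_i(x):=\tfrac12\operatorname{dist}(x,Q_i)^2.\tag{4}$$

Here $m\ge2$, and the weights $w_i>0$ are fixed and sum to one.

Our main result, Theorem 5, determines exactly the schedules $\{(i(k),\sigma_k)\}$ for which (3) converges to a minimizer for all polyhedra, all starting points and all Legendre ridge sums. These schedules include every $m$-steering sequence of [7] with cyclic control. For other Bregman functions, Theorem 6 shows that unboundedness is the only obstruction to convergence. Theorem 20 shows that no steering sequence excludes it.

The step (3) is of incremental proximal type. In the Euclidean theory of Bertsekas [6], convergence of the iterates is obtained from square-summable parameters and bounded subgradients. The non-Euclidean analyses of Ben-Tal, Margalit and Nemirovski [5] and of Zhang, Chen, Wang and Zhang [21] use strong convexity. The recent extensions of [1, 15] by Bauschke and Tung [3, 4] and by Reem and Censor [17] concern orthogonal projections.

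Our tool is Theorem 9, an estimate for products of Bregman projections that is uniform over all separable functions. We apply it at large scales to obtain boundedness and at small scales to obtain convergence. Its proof traps the iterates by means of finitely many affine functions whose active slopes obey a slope-dependent tolerance. This device comes from OpenAI's work on mass-action systems [16], which in turn has a precursor in Craciun [11]. In [16] the affine functions are constructed, by induction on the dimension, for the exponential maps $u_j=h^{x_j}$ with small $h$. We construct them by a different argument, for all coordinatewise increasing maps at once.

Section 2 states the algorithm and the convergence theorems. Boundedness is proved in Section 3 and convergence in Section 4. Section 5 treats the entropy case, and Section 6 gives the divergent example.

## 2 The Steered Bregman Projections Method

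A proper closed convex function $f$ on $R^n$ is *Legendre* if its *zone* $S:=\operatorname{int}\operatorname{dom}f$ is nonempty, $f$ is differentiable and strictly convex on $S$, and $f$ has no subgradients outside $S$. Then $\nabla f$ maps $S$ bijectively onto $\operatorname{int}\operatorname{dom}f^*$ [18, Theorem 26.5]. For $z\in\operatorname{dom}f$ and $y\in S$ put

$$D_f(z,y):=f(z)-f(y)-\langle\nabla f(y),z-y\rangle.$$

Let $Q$ be a closed convex set that meets $S$. The Bregman projection $y=P^f_Q(x)$ of $x\in S$ minimizes $D_f(\cdot,x)$ over $Q$. It is characterized by

$$y\in Q\cap S,\qquad \nabla f(x)-\nabla f(y)\in N_Q(y),\tag{5}$$

where $N_Q$ denotes the normal cone, see [2].

**Definition 1** *(a) A* ridge sum *is a function $f(x)=\sum_{j=1}^p\varphi_j((Bx)_j)$, where $B$ is a $p\times n$ matrix of rank $n$, each $\varphi_j$ is a Legendre function on $R$ with zone $S_j$, and $S=\{x\mid (Bx)_j\in S_j\text{ for all }j\}$ is nonempty. It is* separable *if $B=I$.*

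*(b) A* Bregman function *is a Legendre function which is finite, continuous and strictly convex on $\operatorname{cl}S$, and satisfies $D_f(z,y^k)\to0$ whenever $y^k\in S$ and $y^k\to z$.*

Ridge sums are Legendre by the chain rule [18, Theorem 23.9]. They include the logarithmic barriers of polyhedra with nonempty interior that contain no line. Every Legendre function which is a Bregman function in the sense of [9, Chapter 2] satisfies (b).

**Definition 2** *A* schedule *is a sequence of indices $i(k)\in\{0,\dots,m-1\}$ and numbers $\sigma_k>0$. It is* balanced *if $\sigma_k\to0$, $\sum_k\sigma_k=\infty$ and, for every $i$,*

$$\lim_{k\to\infty}\ \sup\Big\{\Big|\sum_{t=k}^{l-1}\sigma_t\big(\delta_{i,i(t)}-w_i\big)\Big|\ :\ l\ge k,\ \sum_{t=k}^{l-1}\sigma_t\le1\Big\}=0,\tag{6}$$

*where $\delta_{i,j}$ is Kronecker's symbol.*

**Remark 3** In [7], a positive sequence with $\sigma_k\to0$ and $\sum\sigma_k=\infty$ is called *steering* if $\sigma_{k+1}/\sigma_k\to1$. It is called *$m$-steering* if $\sigma_{km+j}/\sigma_{km}\to1$ for $0\le j<m$. With the cyclic control $i(k)=k\bmod m$, both kinds are balanced for $w_i=1/m$. Indeed, a complete cycle contributes $o(\sigma_{km})$ to the sum in (6), and at most two cycles are incomplete.

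Independent random indices with probabilities $w_i$ give an almost surely balanced schedule if $\sum\sigma_k=\infty$ and $\sum\sigma_k^2<\infty$, since the series with the terms in (6) then converges almost surely. Condition (6) is the Kushner–Clark condition of stochastic approximation, where it is also known to be necessary [20].

**Algorithm 4** ***(The steered Bregman projections method).***

**Initialization:** *Choose any $x^0\in S$.*

**Iterative Step:** *Obtain $x^{k+1}$ from (3) or, equivalently, from*

$$\nabla f(x^{k+1})=\nabla f(x^k)-\sigma_kr^k,\qquad r^k:=x^{k+1}-P_{i(k)}(x^{k+1})=\nabla g_{i(k)}(x^{k+1}).\tag{7}$$

**Control Sequence and Steering Parameters:** *A schedule $\{(i(k),\sigma_k)\}_{k\ge0}$.*

The step is well defined for every Legendre $f$. The function $D_f(\cdot,x^k)$ is coercive because $\nabla f(x^k)\in\operatorname{int}\operatorname{dom}f^*$, so a minimizer in (3) exists. It lies in $S$ because $f$ has a subgradient there, and it is therefore unique.

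By (5), $x^{k+1}$ is the Bregman projection of $x^k$ onto the translate $Q_{i(k)}+r^k$. For a hyperplane, the step requires solving one scalar equation, as an exact Bregman projection does. For $f=\frac12\|\cdot\|^2$ it is (1) with $\lambda_k=\sigma_k/(1+\sigma_k)$.

Let $X^*$ denote the set of minimizers of $g$ over $\operatorname{cl}S$.

**Theorem 5** *The following properties of a schedule are equivalent.*

*(i) The schedule is balanced.*

*(ii) For every $n$, every ridge sum $f$ on $R^n$, all nonempty polyhedra $Q_0,\dots,Q_{m-1}$ and every $x^0\in S$, the sequence generated by Algorithm 4 converges to a point of $X^*$.*

**Theorem 6** *Let $f$ be a Bregman function, let the $Q_i$ be nonempty polyhedra and let the schedule be balanced. Then every bounded sequence generated by Algorithm 4 converges to a point $x^*\in X^*$. If the $Q_i$ are affine sets, then $x^*$ is the unique minimizer of $D_f(\cdot,x^0)$ over $X^*$.*

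The proofs occupy the next two sections. Both use the following elementary fact.

**Proposition 7** *Let $f$ be a ridge sum or a Bregman function. If $\{y^k\}\subseteq S$ and $\{z^k\}\subseteq\operatorname{dom}f$ are bounded and $D_f(z^k,y^k)\to0$, then $z^k-y^k\to0$.*

**Proof.** Otherwise we may assume that $y^k\to y$ and $z^k\to z\ne y$. For a Bregman function,

$$D_f(z^k,y^k)\ge f(z^k)+f(y^k)-2f\big((y^k+z^k)/2\big),$$

and the right-hand side has a positive limit.

For a ridge sum, choose $j$ with $(By)_j\neq(Bz)_j$, and numbers $s,t$ such that $(By)_j,s,t,(Bz)_j$ is strictly monotone. A one-dimensional Bregman distance decreases when its arguments move toward each other. Hence $D_f(z^k,y^k)\ge D_{\varphi_j}(t,s)>0$ for large $k$. ■

## 3 Boundedness of Sequences of Bregman Projections

Let $\mathcal A$ be a finite set of unit vectors. An *$\mathcal A$-polyhedron* is a nonempty set of the form $\{x\mid\langle a,x\rangle\le b_a\text{ for all }a\in\mathcal A\}$, where $b_a\in R\cup\{+\infty\}$. Its normal cone at a point is generated by the vectors $a$ whose constraints are active there.

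**Definition 8** *A set of pairs $(x,u)\in R^n\times R^n$ is* ordered *if any two of its members $(x,u)$ and $(y,v)$ satisfy*

$$x_j<y_j\ \Longrightarrow\ u_j<v_j\qquad(1\le j\le n).$$

*A finite or infinite sequence $\{(x^k,u^k)\}$ is a* chain *for the $\mathcal A$-polyhedra $\{C_k\}$ if*

$$x^{k+1}\in C_k,\qquad u^k-u^{k+1}\in N_{C_k}(x^{k+1}).$$

By (5), successive Bregman projections form a chain with $u^k=\nabla f(x^k)$. This chain is ordered when $f$ is separable.

**Theorem 9** *There is a constant $\kappa$, depending only on $\mathcal A$, such that every ordered chain for $\mathcal A$-polyhedra $\{C_k\}$ satisfies*

$$\|x^N-x^0\|\le\kappa\max_{0\le k<N}\operatorname{dist}(x^0,C_k)\qquad(N\ge1).\tag{8}$$

The proof uses compactness and gives no explicit value of $\kappa$. It rests on four propositions. The first controls a single step. It is akin to the bound on scaled projections in [19] and uses a conformal decomposition, as do the proximity theorems in [13].

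**Proposition 10** *There is a constant $\gamma$, depending only on $\mathcal A$, such that every ordered chain satisfies $\|q-x^{k+1}\|\le\gamma\|q-x^k\|$ for all $q\in C_k$.*

**Proof.** Take a closed orthant that contains $q-x^{k+1}$. Let $\Gamma$ be the cone of vectors $d$ in this orthant such that $\langle a,d\rangle\le0$ for every $a$ active at $x^{k+1}$. Only finitely many cones arise in this way. Fix a finite set of nonzero generators for each. Since $q-x^{k+1}\in\Gamma$, we can write $q-x^{k+1}=\sum_d\lambda_dd$ with $\lambda_d\ge0$.

Every generator $d$ satisfies $\langle u^k-u^{k+1},d\rangle\le0$. So there is a $j$ with $d_j\neq0$ and $(u^k_j-u^{k+1}_j)d_j\le0$. As the chain is ordered, $(x^k_j-x^{k+1}_j)d_j\le0$. All generators lie in one orthant, and therefore

$$\lambda_d|d_j|\le|q_j-x^{k+1}_j|\le|q_j-x^k_j|.$$

We may thus take for $\gamma$ the largest of the numbers $\sum_d\|d\|/\min\{|d_j|:d_j\ne0\}$. ■

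The next proposition is the core of the argument. The map in it need not be continuous.

**Proposition 11** *Let $K\subseteq R^n$ be nonempty and compact, and let $T:K\to K$ have no fixed point. Then there are points $z^0,\dots,z^N\in K$, with $N\ge1$ and $z^N=z^0$, such that*

$$\sum_{k=0}^{N-1}\langle u^k,z^{k+1}-z^k\rangle>0\tag{9}$$

*whenever $\{(Tz^k,u^k)\mid0\le k<N\}$ is ordered.*

**Proof.** *A transfinite orbit.* Choose $y^0\in K$ and put $y^{\alpha+1}=Ty^\alpha$ for ordinals $\alpha$. For a limit ordinal $\lambda$, compactness allows us to choose

$$y^\lambda\in\bigcap_{\alpha<\lambda}\operatorname{cl}\{y^{\xi+1}\mid\alpha\le\xi<\lambda\}.\tag{10}$$

For reasons of cardinality, $y^{\alpha_0}=y^{\alpha_1}$ for some $\alpha_0<\alpha_1$. The orbit has the following property.

(E) If $U$ is open, $\alpha<\beta$, $y^\alpha\notin U$ and $y^\beta\in U$, then $y^\xi\notin U$ and $y^{\xi+1}\in U$ for some $\xi$ with $\alpha\le\xi<\beta$.

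Indeed, by (10), the first index after $\alpha$ at which the orbit is in $U$ cannot be a limit ordinal.

*Lists.* A *list* is a finite set of ordinals with least element $\alpha_0$ and greatest element $\alpha_1$. Its pairs of consecutive members are called *links*, and each link is marked as a *step*, a *jump* or a *gap*. A step must have the form $(\xi,\xi+1)$. A jump must have the form $(\beta,\lambda)$, where $\beta>\alpha_0$ is a successor and $\lambda$ is a limit ordinal.

A *level* is a pair $(j,t)$, with $t$ real and $t\ne y^\alpha_j$ for all listed $\alpha$. A link $(\alpha,\beta)$ crosses it *upward* if $y^\alpha_j<t<y^\beta_j$, and *downward* if $y^\alpha_j>t>y^\beta_j$. Since $y^{\alpha_0}=y^{\alpha_1}$, each level is crossed equally often in both directions.

A step $(\xi,\xi+1)$ *covers* a jump $(\beta,\lambda)$ at the level $(j,t)$ if they cross it in opposite directions and $|y_j^{\xi+1}-t|>|y_j^\beta-t|$. A list is *good* if, at each level, the jumps crossing it can be assigned distinct steps that cover them.

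*Removing the gaps.* The list consisting of the single gap $(\alpha_0,\alpha_1)$ is good. Consider a good list whose last gap is $(\alpha,\lambda)$. We refine it, keeping its steps and jumps. Pieces of subdivided gaps remain gaps unless we mark them otherwise.

If $\lambda=\xi+1$, list $\xi$ and mark $(\xi,\xi+1)$ as a step. The list stays good.

If $\lambda$ is a limit ordinal, consider the $2n$ open half-spaces $U=\{y\mid\pm(y_j-y^\lambda_j)>0\}$. For each $U$, look for a pair $(\xi,\xi+1)$ lying within a gap of the given list, endpoints allowed, such that $y^\xi\notin U$ and $y^{\xi+1}\in U$. If there is such a pair, select one and call it the *fresh step* for $U$. List all the selected pairs and mark them as steps.

Next, by (10), choose a successor $\beta<\lambda$, larger than all ordinals listed so far below $\lambda$, such that

$$|y^\beta_j-y^\lambda_j|<|y^\eta_j-y^\lambda_j|\quad\text{for all $j$ and all $\eta$ listed so far with }y^\eta_j\ne y^\lambda_j.\tag{11}$$

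List $\beta$ and mark $(\beta,\lambda)$ as a jump.

We claim that the new list is good. Keep the old assignments, and consider a level $(j,t)$ crossed by the new jump. By symmetry, assume that $y_j^\beta<t<y_j^\lambda$, and let $U=\{y\mid y_j<y^\lambda_j\}$. No step ends at $\beta$. So, by (11), every step that crosses this level downward covers the new jump, and it suffices to find an unassigned one.

If there is a fresh step for $U$, it crosses downward by (11), and it is unassigned. Suppose that there is none. By (11), a gap crossing downward would start outside $U$ and end in $U$. Then (E) would have supplied a fresh step, so no gap crosses downward. Let $s_\uparrow,s_\downarrow,n_\uparrow,n_\downarrow$ be the numbers of steps and of jumps in the new list that cross in the indicated directions. The old assignment gives $s_\uparrow\ge n_\downarrow$, whence

$$s_\downarrow+n_\downarrow\ \ge\ s_\uparrow+n_\uparrow\ \ge\ n_\downarrow+n_\uparrow .$$

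Thus $s_\downarrow\ge n_\uparrow$, whereas only $n_\uparrow-1$ downward steps have been assigned. This proves the claim.

Each refinement either removes the only gap or strictly decreases the right endpoint of the last gap. A strictly decreasing sequence of ordinals is finite, so we reach a good list without gaps.

*The cycle.* In this list the first link is a step, and every jump immediately follows a step. Let $z^0,\dots,z^{N-1}$ be the points $y^\xi$ at which the successive steps start, and put $z^N=z^0$. Attach the pair $(Tz^k,u^k)$ to the step starting at $z^k$, and also to the jump that follows it, if there is one. The sum in (9) equals

$$\sum_{j=1}^n\int_R\Big(\sum_{\text{links crossing }(j,t)\text{ upward}}u_j\ -\sum_{\text{links crossing }(j,t)\text{ downward}}u_j\Big)\,dt,$$

where $u$ is the vector attached to the link.

At a given level, match each jump with its assigned step. The remaining upward and downward steps are equal in number, and we match them arbitrarily. The point $Tz^k$ attached to a link is its end if the link is a step, and its start if it is a jump. So in every matched pair the upward link has the strictly larger value of $(Tz^k)_j$, and hence of $u^k_j$. The integrand is therefore nonnegative, and it is positive at every level that is crossed. Since $Tz^0\ne z^0$, (9) follows. ■

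Let $K$ be compact and let $\rho:K\to(0,\infty)$ be any function. We say that a finite set $Z\subseteq K$ *labels* a set $G\subseteq K\times R^n$ if there are numbers $c_z\in R\cup\{-\infty\}$, $z\in Z$, not all $-\infty$, such that

$$(x,u)\in G,\quad z\in\operatorname*{argmax}_{z'\in Z}\big(\langle z',u\rangle+c_{z'}\big)\quad\Longrightarrow\quad\|x-z\|<\rho(z).\tag{12}$$

A maximizer in (12) is called *active* at $u$.

**Proposition 12** *For every nonempty compact $K$ and every $\rho:K\to(0,\infty)$, there is one finite set $Z\subseteq K$ that labels every finite ordered subset of $K\times R^n$.*

**Proof.** Put $K_z:=\{x\in K\mid\|x-z\|\ge\rho(z)\}$. If some $K_z$ is empty, take $Z=\{z\}$. Otherwise $\mathcal T:=\prod_{z\in K}K_z$ is compact by Tychonoff's theorem, and its elements are maps $K\to K$ without fixed points.

For $T\in\mathcal T$ take the cycle $\{z^k\}$ of Proposition 11. The maps $T'$ which preserve all the strict inequalities $(Tz^k)_j<(Tz^l)_j$ form an open neighborhood of $T$. The same cycle serves for each of them, because $\{(Tz^k,u^k)\}$ is ordered whenever $\{(T'z^k,u^k)\}$ is. Hence finitely many cycles serve all of $\mathcal T$. Let $Z$ be the set of their points.

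Suppose that $Z$ does not label a finite ordered set $G$. For $\omega$ in the unit simplex of $R^Z$ put $c_z=\log\omega_z$. Let $F_z$ be the set of those $\omega$ for which $z$ is active at $u$ for some $(x,u)\in G$ with $x\in K_z$. Activity means that $\omega_ze^{\langle z,u\rangle}\ge\omega_{z'}e^{\langle z',u\rangle}$ for all $z'$. So $F_z$ is closed, and $\omega_z>0$ on $F_z$. By our supposition, every $\omega$ lies in some $F_z$, necessarily with $\omega_z>0$.

The Knaster–Kuratowski–Mazurkiewicz theorem [14] states that closed sets with this property have a common point. At such a point all $c_z$ are finite. Moreover, for each $z\in Z$ there is a pair $(x(z),u(z))\in G$ such that $x(z)\in K_z$ and $z$ is active at $u(z)$.

Extend $z\mapsto x(z)$ to an element of $\mathcal T$, and take a cycle in $Z$ that serves for it. Then (9) holds with $u^k=u(z^k)$. On the other hand, activity gives

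$$\langle u^k,z^{k+1}-z^k\rangle\le c_{z^k}-c_{z^{k+1}},$$

and the right-hand sides sum to zero. This is a contradiction. ■

For $x^*\in K$ and $\eta>0$, define the tolerance $\rho$ by $\rho(x^*):=\eta$ and, for $z\ne x^*$,

$$\rho(z):=\tfrac12\min\Big(\{\|z-x^*\|\}\cup\{|\langle a,z-x^*\rangle|\ :\ a\in\mathcal A,\ \langle a,z-x^*\rangle\ne0\}\Big).\tag{13}$$

The following is a discrete version of the trapping argument in [16]. The chain in it need not be ordered.

**Proposition 13** *Let $Z$ label the pairs of a chain for $\{C_k\}$, with the tolerance (13), and let $0<\varepsilon\le\min_Z\rho$. If $\|x^0-x^*\|\le\varepsilon$ and $\operatorname{dist}(x^*,C_k)\le\varepsilon$ for all $k$, then $\|x^k-x^*\|<\eta$ for all $k$.*

**Proof.** Put $V(u):=\max_{z\in Z}(\langle z-x^*,u\rangle+c_z)$. If $z$ is active at $u^0$, then $\|z-x^*\|<\rho(z)+\varepsilon\le2\rho(z)$, which forces $z=x^*$. Thus $x^*\in Z$ and $V(u^0)=c_{x^*}$.

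Let $z$ be active at $u^{k+1}$, and let $a$ belong to a constraint of $C_k$ that is active at $x^{k+1}$. Then $\langle a,x^{k+1}-x^*\rangle\ge-\varepsilon$, so $\langle a,z-x^*\rangle>-2\rho(z)$. By (13) this implies $\langle a,z-x^*\rangle\ge0$. It follows that $\langle z-x^*,u^k-u^{k+1}\rangle\ge0$, and hence $V(u^{k+1})\le V(u^k)$.

Therefore $V(u^k)\le c_{x^*}$ for all $k$. This means that $x^*$ is active at every $u^k$, and (12) gives the assertion. ■

**Proof of Theorem 9.** Let $K$ be the closed ball of radius $1+2\gamma$ about the origin. Use (13) with $x^*=0$ and $\eta=1$. Take $Z$ from Proposition 12 and put $\varepsilon:=\min\{1,\min_Z\rho\}$. This number depends only on $\mathcal A$.

Let $\delta>\max_{k<N}\operatorname{dist}(x^0,C_k)$. Apply the map $x\mapsto\varepsilon(x-x^0)/\delta$ to the points $x^k$ and the sets $C_k$, and leave the $u^k$ unchanged. We obtain an ordered chain with $x^0=0$ and $\operatorname{dist}(0,C_k)\le\varepsilon$ for $k<N$.

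Suppose that $\|x^0\|,\dots,\|x^k\|<1$, where $k<N$. Proposition 10, applied with $\|q\|\le1$, shows that $x^{k+1}\in K$. So $Z$ labels the pairs with indices $0,\dots,k+1$, and Proposition 13 gives $\|x^{k+1}\|<1$. By induction, the original chain satisfies $\|x^N-x^0\|<\delta/\varepsilon$. This proves (8) with $\kappa=1/\varepsilon$. ■

**Corollary 14** *If $f$ is a ridge sum, then (8) holds for every chain of the form $\{(x^k,\nabla f(x^k))\}$, with a constant that depends only on $\mathcal A$ and $B$.*

**Proof.** The sets $BC_k\subseteq R^p$ are $\mathcal A'$-polyhedra for a finite set $\mathcal A'$ determined by $\mathcal A$ and $B$. Put $v_j^k:=\varphi_j'((Bx^k)_j)$, so that $\nabla f(x^k)=B^Tv^k$. Then $\{(Bx^k,v^k)\}$ is an ordered chain for $\{BC_k\}$. Apply Theorem 9 and use the injectivity of $B$. ■

**Corollary 15** *If $f$ is a ridge sum and the $Q_i$ are nonempty polyhedra, then every sequence generated by Algorithm 4 is bounded, whatever the schedule.*

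**Proof.** For each affine hull $M$ of a nonempty face of some $Q_i$, fix an orthonormal basis of $(M-M)^\perp$. Let $\mathcal A$ consist of all these vectors and their negatives.

Given $k$, let $M$ be the affine hull of the face of $Q_{i(k)}$ whose relative interior contains $P_{i(k)}(x^{k+1})$. Then $r^k\in(M-M)^\perp$. After changing signs in the basis we have $r^k=\sum_e\lambda_ee$ with $\lambda_e\ge0$. Put

$$C_k:=\{y\mid\langle e,y-x^{k+1}\rangle\le0\text{ for all these }e\}.$$

By (7), $\{(x^k,\nabla f(x^k))\}$ is a chain for $\{C_k\}$. For $y\in M$ we have $\langle e,y-x^{k+1}\rangle=-\lambda_e\le0$, so $M\subseteq C_k$. There are finitely many sets $M$. Hence the distances $\operatorname{dist}(x^0,C_k)$ are bounded, and Corollary 14 applies. ■

## 4 Convergence of the Steered Method

We first locate the cluster points. This step does not use polyhedrality.

**Proposition 16** *Let $f$ be a ridge sum or a Bregman function, let the $Q_i$ be nonempty closed convex sets, and let the schedule be balanced. If a sequence generated by Algorithm 4 is bounded, then all its cluster points lie in $X^*$.*

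**Proof.** Choose positive numbers $\beta_k\to0$ such that $\beta_k$ dominates $\sup_{t\ge k}\sigma_t$ and the suprema in (6). Put $k_0=0$, and let $k_{l+1}$ be the first index for which

$$s_l:=\sum_{k_l\le t<k_{l+1}}\sigma_t\ge\sqrt{\beta_{k_l}}.$$

Then $s_l\to0$ and $\sum s_l=\infty$. By (6), the parameters used for $Q_i$ in the $l$th block sum to $s_l(w_i+o(1))$.

Put $y^l:=x^{k_l}$. The $r^k$ are bounded, so $\nabla f(x^t)-\nabla f(y^{l+1})=O(s_l)$ for $k_l\le t\le k_{l+1}$. Since $D_f(z,y)\le\langle\nabla f(z)-\nabla f(y),z-y\rangle$, Proposition 7 yields

$$\max_{k_l\le t\le k_{l+1}}\|x^t-y^{l+1}\|\to0.\tag{14}$$

The $\nabla g_i$ are Lipschitz. Summing (7) over a block therefore gives

$$\nabla f(y^l)-\nabla f(y^{l+1})=s_l\big(\nabla g(y^{l+1})+e^l\big),\qquad e^l\to0.$$

For $z\in\operatorname{dom}f$ we have the identity

$$D_f(z,y^{l+1})=D_f(z,y^l)-D_f(y^{l+1},y^l)+\langle\nabla f(y^l)-\nabla f(y^{l+1}),z-y^{l+1}\rangle.$$

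Together with the convexity of $g$, it implies

$$D_f(z,y^{l+1})\le D_f(z,y^l)-s_l\big(g(y^{l+1})-g(z)-\|e^l\|\,\|z-y^{l+1}\|\big).\tag{15}$$

As $\sum s_l=\infty$ and $D_f\ge0$, it follows that $\liminf g(y^l)=\mu:=\inf_{\operatorname{cl}S}g$. By (14), it remains to prove that $g(y^l)\to\mu$.

*Let $f$ be a Bregman function.* Let $Y$ be the nonempty bounded set of those cluster points of $\{y^l\}$ that lie in $X^*$. Put $\Phi_l:=\inf_{z\in Y}D_f(z,y^l)$.

Given $\eta>0$, there is a $\delta>0$ such that, for large $l$, the inequality $g(y^l)\le\mu+\delta$ implies $\Phi_l\le\eta$. Otherwise a subsequence with $\Phi_l>\eta$ would converge to a point of $Y$, contrary to Definition 1(b). This inequality holds for infinitely many $l$. When it fails for a large $l$, (15) gives $\Phi_l\le\Phi_{l-1}$. Hence $\limsup\Phi_l\le\eta$. So $\Phi_l\to0$, and Proposition 7 gives $\operatorname{dist}(y^l,Y)\to0$.

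*Let $f$ be a ridge sum.* For $y\in\operatorname{cl}S$ put

$$J(y):=\{j\mid(By)_j\notin S_j\},\qquad E(y):=\{x\mid(Bx)_j=(By)_j\text{ for all }j\in J(y)\}.$$

There are only finitely many sets $E(y)$, because each $S_j$ has at most two endpoints. Suppose that $\limsup g(y^l)>\mu$. Choose $\mu<\alpha<\alpha'<\limsup g(y^l)$, with $\alpha$ different from the infimum of $g$ over each of these sets.

There are pairs $l<l'$, with $l$ arbitrarily large, such that

$$g(y^l)\le\alpha<g(y^t)\quad(l<t\le l'),\qquad g(y^{l'})>\alpha'.\tag{16}$$

Along a sequence of such pairs we have $y^l\to y$, and $g(y)=\alpha$ by (14). Thus $y$ does not minimize $g$ over $E(y)$. So there are arbitrarily short vectors $d$ with $g(y+d)<\alpha$ and $(Bd)_j=0$ for $j\in J(y)$.

Fix a sufficiently short such $d$. For large $l$ in our sequence, $y^l+d\in S$, and (15) and (16) give

$$D_f(y^l+d,y^{l'})\le D_f(y^l+d,y^l)\longrightarrow\sum_{j\notin J(y)}D_{\varphi_j}\big((By+Bd)_j,(By)_j\big).$$

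This limit tends to zero with $d$. Letting $d\to0$ along a diagonal subsequence and applying Proposition 7, we obtain $y^{l'}-y^l\to0$. This contradicts (16). ■

For a single Bregman function on a fixed compact set, labels are easy to find.

**Proposition 17** *Let $f$ be a Bregman function, let $K\subseteq\operatorname{cl}S$ be nonempty and compact, and let $\rho:K\to(0,\infty)$. Then some finite $Z\subseteq K$ labels $\{(x,\nabla f(x))\mid x\in K\cap S\}$.*

**Proof.** By Proposition 7, for each $z\in K$ there is a $\delta_z>0$ such that $x\in K\cap S$ and $D_f(z,x)<\delta_z$ imply $\|x-z\|<\rho(z)$. By Definition 1(b), $D_f(z,x)<\delta_z$ for all $x\in S$ in some neighborhood of $z$.

Let $Z$ index a finite cover of $K$ by these neighborhoods, and put $c_z:=\delta_z-f(z)$. A point that is active at $\nabla f(x)$ maximizes $\delta_z-D_f(z,x)$ over $Z$. This maximum is positive, so (12) holds. ■

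**Proof of Theorems 5 and 6.** Let the schedule be balanced. The sequence $\{x^k\}$ is bounded, by Corollary 15 in Theorem 5 and by hypothesis in Theorem 6. Its cluster points lie in $X^*$ by Proposition 16. Fix one of them, $x^*$.

The function $g$ is constant on the convex set $X^*$, so each $g_i$ is affine there. Thus $g_i(y)=g_i(x)+\langle\nabla g_i(x),y-x\rangle$ for $x,y\in X^*$, which makes $\nabla g_i(x)$ a subgradient at $y$. Hence $\nabla g_i$ has a constant value $v^i$ on $X^*$. In particular, $X^*\subseteq Q_i+v^i$ and $r^k-v^{i(k)}\to0$.

Let $\mathcal A$ consist of the unit normals in fixed descriptions of the $Q_i$, and put $C_k:=Q_{i(k)}+r^k$. By (7), $\{(x^k,\nabla f(x^k))\}$ is a chain for $\{C_k\}$, and

$$\operatorname{dist}(x^*,C_k)\le\|r^k-v^{i(k)}\|\to0.\tag{17}$$

If $f$ is a ridge sum, Corollary 14, applied from the index $l$ on, gives

$$\sup_{k\ge l}\|x^k-x^l\|\le\kappa\Big(\|x^l-x^*\|+\sup_{k\ge l}\operatorname{dist}(x^*,C_k)\Big).$$

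The right-hand side tends to zero along a subsequence for which $x^l\to x^*$. Hence $x^k\to x^*$.

If $f$ is a Bregman function, let $K$ be the closure of $\{x^k\}$ and let $\eta>0$. Take $Z$ from Proposition 17 for the tolerance (13). By (17), some tail of the chain satisfies the hypotheses of Proposition 13. That tail stays within $\eta$ of $x^*$, so again $x^k\to x^*$.

Suppose in addition that the $Q_i$ are affine, and let $z\in X^*$. Then $z-x^*$ is parallel to every $Q_i$, and hence orthogonal to $\nabla f(x^k)-\nabla f(x^0)$. Consequently,

$$D_f(z,x^0)-D_f(x^*,x^0)=D_f(z,x^k)-D_f(x^*,x^k)\ge-D_f(x^*,x^k)\to0.$$

So $x^*$ minimizes $D_f(\cdot,x^0)$ over $X^*$, and it is the only minimizer by strict convexity.

It remains to prove that (ii) implies (i) in Theorem 5. Fix $i$. Take $n=1$, $f(x)=x^2/2$, $Q_i=\{1\}$, and all other sets equal to $\{0\}$. Then $X^*=\{w_i\}$, and (7) reads

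$$x^{k+1}-x^k=\sigma_k\big(\delta_{i,i(k)}-x^{k+1}\big).$$

Since $x^k\to w_i\in(0,1)$, we get $\sigma_k\to0$. The difference of two such sequences is divided by $1+\sigma_k$ at step $k$ and tends to zero, so $\sum\sigma_k=\infty$. Finally, (6) follows from

$$\sum_{t=k}^{l-1}\sigma_t(\delta_{i,i(t)}-w_i)=x^l-x^k+\sum_{t=k}^{l-1}\sigma_t(x^{t+1}-w_i).\qquad■$$

## 5 The Entropy Case

Let $\operatorname{ent}x:=-\sum_jx_j\log x_j$ and $f:=-\operatorname{ent}$. The zone $S$ is the open positive orthant, and $f$ is both separable and a Bregman function. Part (a) of the next theorem answers the question with which [7] ends. Part (b) is an entropy counterpart of the theorem of [8], with no sign restrictions on the data.

**Theorem 18** *Let $H_i=\{x\mid\langle a^i,x\rangle=b_i\}$, $0\le i<m$, be hyperplanes with $\|a^i\|=1$.*

*(a) If every $H_i$ meets $S$, then every sequence of entropy projections $x^{k+1}=P^f_{H_{i(k)}}(x^k)$, with $x^0\in S$ and arbitrary control, satisfies*

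$$\|x^k-x^0\|\le\kappa\max_i|\langle a^i,x^0\rangle-b_i|,$$

*where $\kappa$ depends only on the normals $a^i$.*

*(b) Let the schedule be balanced, let $x^0=(1/e,\dots,1/e)$, and put*

$$x_j^{k+1}=x_j^k\exp(\lambda_ka_j^{i(k)}),\qquad\text{where}\quad\lambda_k=\sigma_k\Big(b_{i(k)}-\sum_ja_j^{i(k)}x_j^k\exp(\lambda_ka_j^{i(k)})\Big).$$

*Then $\{x^k\}$ converges to the point of maximal entropy among the minimizers of $\sum_iw_i(\langle a^i,x\rangle-b_i)^2$ over $x\ge0$.*

**Proof.** Part (a) is Theorem 9 with $\mathcal A=\{\pm a^i\}$. The iteration in (b) is (7). It converges by Theorem 5. Since $\nabla f(x^0)=0$, Theorem 6 identifies the limit as stated. ■

Despite (a), the boundedness hypothesis cannot be removed from the analysis of (2).

**Example 19** Apply (2), with $f=-\operatorname{ent}$, cyclic control and a 2-steering sequence, to the lines $x_1-x_2=\pm1$. Suppose that the iterates remain in $S$ and are bounded. The projection of $x^k$ has the form $(x_1^ke^{\lambda_k},x_2^ke^{-\lambda_k})$, so

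$$x^{k+1}=x^k+\sigma_k(e^{\lambda_k}-1,\ e^{-\lambda_k}-1).$$

The sum of the coordinates increases by at least $\sigma_k\lambda_k^2$, and hence $\sum\sigma_k\lambda_k^2<\infty$. By the 2-steering property, $(\lambda_{2l},\lambda_{2l+1})\to0$ along a subsequence. Along it, the distance between the projections of $x^{2l}$ and $x^{2l+1}$ tends to zero. This is impossible, because they lie on distinct parallel lines.

## 6 The Nonseparable Case

We now show that Theorem 5 does not extend to all Bregman functions, even for parameters such as $\sigma_k=1/(k+1)$. Number the coordinates of $R^3$ modulo 3, and consider the lines

$$Q_r:=\{x\in R^3\mid x_{r+1}=20,\ x_{r+2}=-3\},\qquad r=0,1,2.\tag{18}$$

Their proximity function is a strongly convex quadratic.

**Theorem 20** *For every steering sequence there is a $C^\infty$ Bregman function $f$ with zone $R^3$, with positive definite Hessian and with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, which has the following property. For some $x^0$, Algorithm 4 with cyclic control, applied to the lines (18), generates a sequence with $\|x^k\|\to\infty$.*

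**Proof.** Choose $k_0$ such that $\sigma_k\le\min\{1,2\sigma_{k+1}\}$ for $k\ge k_0$, and put $T_k:=\sum_{k_0\le t<k}\sigma_t$. Take a positive convex $C^\infty$ function $\tau$ on $R$ with $-1/2\le\tau'<0$ and

$$\tau(T_k)\le\sigma_k/(120+T_k)\qquad(k\ge k_0).\tag{19}$$

Since $T_k\to\infty$, we can take $\tau(\zeta)=\int_\zeta^\infty(s-\zeta)\chi(s)\,ds$ with a positive smooth function $\chi$ that is small enough and decays fast enough.

*The function.* Put $h_r(u):=u_r^2/2+u_{r+1}$ and

$$G(u,\zeta):=\tau(\zeta)\log\sum_re^{h_r(u)/\tau(\zeta)}-\zeta=\max_\pi\Big\{\sum_r\pi_rh_r(u)+\tau(\zeta)\operatorname{ent}\pi-\zeta\Big\}.$$

The maximum is taken over probability vectors. It is attained when $\pi_r$ is proportional to $e^{h_r(u)/\tau(\zeta)}$.

The function $G$ is smooth and convex, and $\partial G/\partial\zeta=\tau'(\zeta)\operatorname{ent}\pi-1\in[-2,-1]$. So the equation $G(u,F(u))=0$ defines a $C^\infty$ function $F\ge\max_rh_r$, and

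$$\frac{\partial F}{\partial u_r}=\theta\,(\pi_ru_r+\pi_{r-1}),\qquad\theta:=-\Big(\frac{\partial G}{\partial\zeta}\Big)^{-1}\in[\tfrac12,1].\tag{20}$$

The Hessian of $G$ dominates that of the expression in braces with the maximizing $\pi$ held fixed. Differentiating $G(u,F(u))=0$ twice therefore gives $\nabla^2F\succeq\theta\operatorname{diag}\pi\succ0$. Also $F(u)\ge\|u\|_\infty^2/2-\|u\|_\infty$. Hence $\nabla F$ is a diffeomorphism of $R^3$, and $f:=F^*$ is a Bregman function with the stated smoothness and growth.

*The orbit.* Write $u^k=\nabla f(x^k)$ and prescribe $u^{k_0}=(120,120,120)$. Equation (7) expresses $u^k$ explicitly through $u^{k+1}$, so this determines a starting point $x^0$.

For $k\ge k_0$ write $r=k\bmod3$, $\sigma=\sigma_k$ and $(p,s,t)=(u^k_r,u^k_{r+1},u^k_{r+2})$. We prove by induction that

$$120\le p\le120+T_k,\qquad p^2\ge2T_k,\qquad p-16\sigma\le s\le p,\qquad p-2\sigma\le t\le p.\tag{21}$$

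This holds for $k=k_0$. By (7), step $k$ leaves $p$ unchanged and replaces $(s,t)$ by the minimizer of the strictly convex function

$$\Lambda(s',t'):=\tfrac12(s'-s)^2+\tfrac12(t'-t)^2+\sigma\big(F(u)-20s'+3t'\big),$$

where $(u_r,u_{r+1},u_{r+2})=(p,s',t')$. With $x=\nabla F(u)$, its partial derivatives are

$$\Lambda_{s'}=s'-s+\sigma(x_{r+1}-20),\qquad\Lambda_{t'}=t'-t+\sigma(x_{r+2}+3).$$

Consider the rectangle

$$p+\sigma/p\le s'\le p+\sigma,\qquad p-7\sigma\le t'\le p-3\sigma.\tag{22}$$

On it $F\ge h_r\ge T_k$, so $\tau(F)\le\sigma/p$ by (19) and (21). Thus $h_r-h_j\ge\sigma$ implies $\pi_j\le e^{-p}$. We determine the signs of the derivatives on the four edges.

* Throughout the rectangle, $h_r-h_{r+2}=(p^2-t'^2)/2+s'-p\ge\sigma$. So (20) gives $0\le x_{r+2}\le2$. Hence $\Lambda_{t'}\le0$ for $t'=p-7\sigma$, and $\Lambda_{t'}\ge0$ for $t'=p-3\sigma$.
* For $s'=p+\sigma/p$ we have $h_r-h_{r+1}=(p^2-s'^2)/2+s'-t'\ge-2\sigma+3\sigma=\sigma$. Hence $x_{r+1}\le2$, and $\Lambda_{s'}\le17\sigma-18\sigma<0$.
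* For $s'=p+\sigma$ we have $h_{r+1}-h_r\ge p\sigma-8\sigma\ge0$, so $\pi_{r+1}\ge1/3$. Hence $x_{r+1}\ge p/6\ge20$, and $\Lambda_{s'}\ge0$.

These signs force $\nabla\Lambda$ to vanish at the minimizer of $\Lambda$ over the rectangle. So the unconstrained minimizer satisfies (22).

The triple for step $k+1$ is $(s',t',p)$. By (22),

$$s'^2\ge p^2+2\sigma,\qquad 0\le s'-t'\le8\sigma,\qquad 0\le s'-p\le\sigma.$$

Since $\sigma\le2\sigma_{k+1}$, this gives (21) for $k+1$.

It follows from (21) that $\|u^k\|\to\infty$. As $\nabla f$ is bounded on bounded sets, $\|x^k\|\to\infty$. ■
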